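# Stable Device Clustering in Federated Learning: PLS-Completeness and Exponential Convergence Time Under Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless clustered federated learning (CFL) can form clusters through a coalition game. The members of a cluster share a utility that combines gradient cosine similarity with the expected number of samples meeting a deadline. An individually stable clustering always exists, and we determine the worst-case cost of finding one. First, the problem is complete for the local search class PLS. For $K$ devices and any fixed $\gamma>0$, it remains hard when all utilities are perturbed arbitrarily by $K^{-\gamma}$ and gains of at most $K^{-\gamma}$ are ignored. It also remains hard under isotropic Gaussian gradient noise of any fixed relative size, in polynomially large dimension. These instances use unequal dataset sizes, large clusters, and a similarity weight close to one. Second, the standard coalition formation algorithm, started from singletons in a suitable device order, can need $2^{\Omega(K)}$ iterations. This bound is unconditional, holds for devices with identical, suitably chosen resources and clusters of size at most four, and survives perturbations of order $1/K$. Finally, for bounded utilities and cluster sizes, a gain threshold $\varepsilon$ limits the number of deviations to $K2^{O(1/\varepsilon)}$, and the order of this exponent is optimal.**

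***Index Terms*—Clustered federated learning, coalition formation, individual stability, PLS-completeness, smoothed analysis**

## I. Introduction

Federated learning (FL) trains a model on data that stay on the devices [1]. If the data distributions disagree, clustered FL (CFL) trains a separate model for each group of compatible devices [2], [3]. In a wireless network, the grouping also determines which devices compete for bandwidth.

Xu *et al.* [4] combined these effects in one utility. A cluster is rewarded for the average cosine similarity of its gradients and for the expected number of samples that participate in a round. Devices start alone, and a device changes cluster whenever it gains and the receiving cluster agrees. The process ends at an individually stable partition [5]. The complexity estimate in [4] is proportional to the number of iterations, which is not bounded there, and the overhead is regarded as negligible. This raises two questions. Does the process converge quickly? If not, can another algorithm find a stable clustering quickly?

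Existence is well understood. All members of a coalition receive the same utility, so the game has the common ranking property of Farrell and Scotchmer [6], and a lexicographic argument gives a stable partition [7]. Other coalition games for FL were studied in [8], [9]. In particular, Hasan [9] proved finite convergence for symmetric pairwise payments and asked for a polynomial convergence bound for his procedure. Dynamics leading to individual stability in several other classes of games were analyzed in [10].

Negative results are usually expressed through the class PLS of polynomial local search problems [11]. Gairing and Savani [12] showed that individual stability is PLS-complete in symmetric additively separable games. That hardness relies on very precise inputs. Those games have an exact potential, so with bounded utilities only polynomially many deviations can each gain an inverse polynomial amount. Similarly, small random noise makes single-vertex local search for Max-Cut quasi-polynomial [13]. Noise does not remove the long executions of three-vertex local search [14], but that result concerns particular executions of one algorithm. Since gradients are noisy and tiny gains are unimportant, one might expect stable clustering in CFL to be tractable.

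We show that it is not, unless all of PLS is tractable. Our contributions are the following.

- **Hardness for every algorithm.** Finding an individually stable clustering in the model of [4] is PLS-complete. The hardness survives inverse polynomial tolerance, adversarial inverse polynomial perturbations, and high-dimensional isotropic gradient noise. The reduction uses two dataset sizes, unbounded clusters, and a similarity weight close to one.
- **Exponential convergence time.** For suitable radio parameters and device order, the algorithm of [4] needs $2^{\Omega(K)}$ iterations from singletons. The devices have identical resources, clusters have at most four members, and the dataset size and utility weight can be those simulated in [4].
- **The cost of a tolerance.** We give an upper bound that is polynomial for bounded utilities and any fixed gain threshold $\varepsilon$. For bounded clusters, its exponent is optimal up to a constant.

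Two earlier results are closest in spirit. Equilibria are PLS-hard in bottleneck congestion games, which also have a lexicographic potential [15]. Exponentially long dynamics occur under common rankings when additional rules govern which coalitions may form [16]. In our setting, the only tools are a positive semidefinite cosine matrix and the resource model of [4]. Encoding circuits in local optima goes back to [11], and the idea of stages that drive the next stage repeatedly and wait for it appears in [14], [17].

Section II describes the model. Section III states the results, Section IV discusses their scope, and Section V concludes. The two constructions are in the Appendix.

## II. System Model

We use the model of [4] with slack energy budgets, so that every device transmits at full power. The limit on the number of clusters, which [4] enforces only after coalition formation has ended, is taken to be nonbinding.

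### A. Learning Model

There are $K$ devices. Device $k$ has $D_k$ samples and a loss $F_k$. Let $C_{k,k'}$ be the cosine similarity of the gradients of $F_k$ and $F_{k'}$ at the initial model $\boldsymbol w_0$. The average similarity of a coalition $\mathcal V$ is

$$\bar C(\mathcal V)=\frac{\sum_{k,k'\in\mathcal V}D_kD_{k'}C_{k,k'}}{\left(\sum_{k\in\mathcal V}D_k\right)^2}.\tag{1}$$

Every positive semidefinite matrix $C$ with unit diagonal can occur. Indeed, write it as the Gram matrix of unit vectors $\boldsymbol u_k$ and take $F_k(\boldsymbol w)=\frac12\|\boldsymbol w-\boldsymbol w_0+\boldsymbol u_k\|^2$.

### B. Latency Model

The computation time of device $k$ is shifted exponential, with shift $D_k\chi_k$ and rate $\varsigma_k/D_k$. The device then uploads $M$ bits over a share $\beta$ of its cluster's bandwidth $B$. It meets the deadline $\tau^{\max}$ with probability

$$q_k(\beta)=1-(1-\pi_k)e^{\nu_k/\beta},\tag{2}$$

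provided this is nonnegative, where

$$\pi_k=1-e^{-\varsigma_k(\tau^{\max}-D_k\chi_k)/D_k},\qquad \nu_k=\frac{\varsigma_kM}{D_kB\log_2(1+\mathrm{SNR}_k)}.$$

Any $\pi_k\in(0,1)$ and $\nu_k>0$ can be obtained from suitable computation parameters and channel gains. We therefore describe the resources of a device by $(D_k,\pi_k,\nu_k)$.

For $|\mathcal V|\ge2$, optimal bandwidth allocation gives

$$A(\mathcal V)=\max\Big\{\sum_{k\in\mathcal V}D_kq_k(\beta_k):\ \beta_k>0,\ \sum_{k\in\mathcal V}\beta_k\le1,\ q_k(\beta_k)\ge0\Big\}.\tag{3}$$

The coalition is *feasible* if these constraints can be met. A singleton uploads nothing, is always feasible, and has $A(\{k\})=D_k\pi_k$. Only feasible coalitions may form.

### C. Problem Formulation

Given a weight $\rho\in(0,1)$, every member of $\mathcal V$ receives

$$U(\mathcal V)=\rho\,\bar C(\mathcal V)+(1-\rho)A(\mathcal V).\tag{4}$$

A function $\hat U$ is an *$\varepsilon$-perturbation* of $U$ if $|\hat U-U|\le\varepsilon$ on every feasible coalition. Changing each cosine by at most $\varepsilon$ produces such a function. The notion also covers rounding and small errors in solving (3).

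**Definition 1.** *(Admissible Deviation) A device $k\in\mathcal V$ deviates by joining another coalition $\mathcal T$ of the partition, or $\mathcal T=\emptyset$. The deviation is $\varepsilon$-admissible if*

$$U(\mathcal T\cup\{k\})>U(\mathcal V)+\varepsilon,\qquad U(\mathcal T\cup\{k\})\ge U(\mathcal T).\tag{5}$$

*The second condition is omitted when $\mathcal T=\emptyset$.*

**Definition 2.** *(Stability) A partition is $\varepsilon$-stable if it has no $\varepsilon$-admissible deviation. It is weakly $\varepsilon$-stable if it has no deviation in which the mover and all receiving devices gain more than $\varepsilon$.*

Individual stability is $0$-stability. It implies $\varepsilon$-stability, which implies weak $\varepsilon$-stability. All results below also hold if the second inequality in (5) is strict.

**Algorithm 1** Coalition formation (the loop of [4, Algorithm 3] when $\varepsilon=0$).

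1. Start from singleton coalitions.
2. Perform a *sweep*: for $k=1,\dots,K$, device $k$ makes its best $\varepsilon$-admissible deviation, if it has one.
3. Repeat step 2 until a sweep changes nothing.

## III. Complexity of Device Clustering

### A. Hardness for Every Algorithm

We reduce from the problem ITER. Its input is a Boolean circuit $f:\{0,1\}^n\to\{0,1\}^n$. Strings are compared as integers, with the first bit most significant. Call $y$ *live* if $f(y)>y$. Given that $0^n$ is live, the task is to find a live $y$ such that $f(y)$ is not live. ITER is PLS-complete [18]; see also [19].

**Theorem 1.** *Fix $\gamma>0$. An instance of ITER can be transformed in polynomial time into a CFL instance with $K$ devices and utilities in $[0,2]$ that has the following property. Let $\varepsilon=K^{-\gamma}$, and let $\hat U$ be any $\varepsilon$-perturbation of $U$. From any partition that is weakly $\varepsilon$-stable for $\hat U$, a solution of ITER can be recovered in polynomial time.*

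*The instance has dataset sizes $2$ and $2H$ and weight $\rho=H/(H+2)$, where $H$ is polynomially bounded.*

*Proof:* See Appendix A.

Utilities of such low precision cannot store an $n$-bit objective value. The reduction instead stores one bit at each of $n$ utility levels. A coalition can take devices from coalitions at lower levels, just as a higher bit outweighs all lower bits.

**Corollary 1.** *Suppose that feasibility is decided, and utilities are evaluated to within $1/K$, by a polynomial-time routine with fixed-point output.*

1. *Finding an individually stable partition for the evaluated utilities is PLS-complete.*
2. *Unless every PLS problem is solvable in polynomial time, no algorithm finds an $\varepsilon$-stable partition in time polynomial in the input size and $1/\varepsilon$.*

*Proof:* Both hardness claims follow from Theorem 1 with $\gamma=1$. For membership in PLS, let an admissible deviation give the mover utility $u$. For every $\theta\ge u$, the number of devices with utility at least $\theta$ does not decrease, and for $\theta=u$ it increases. Hence the list of device utilities, sorted in decreasing order, increases lexicographically. Concatenating its entries gives a polynomial-time computable integer potential. ∎

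**Corollary 2.** *Fix $\sigma\ge0$. Let unit gradients in $\mathbb R^d$ receive independent noise $\mathcal N(0,\sigma^2I/d)$, where $d$ is part of the input. Suppose that a polynomial-time algorithm, for every choice of gradients, resources and $\rho$, finds an individually stable partition of the noisy instance with probability at least $2/3$. Then every PLS problem is solvable in randomized polynomial time.*

*Proof:* Take $\gamma=1$. The construction in Appendix A has $C=I+W$, where the absolute row sums of $W$ are at most $2/m$ and $m$ can be made as large as desired. For $m\ge2(1+\sigma^2)$, choose unit gradients in dimension $d=K^3$ with Gram matrix $I+(1+\sigma^2)W$.

By Gaussian and Bernstein tail bounds, with probability $1-o(1)$ the noisy Gram matrix is entrywise within $O_\sigma(\sqrt{\log K/d})$ of $(1+\sigma^2)C$. The noisy cosines are then within $o(1/K)$ of $C$, which leaves room for rounding. Theorem 1 applies. ∎

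### B. Convergence Time of Coalition Formation

The next result needs no complexity assumption and no differences in resources.

**Theorem 2.** *Fix $\rho$ and $D$ with $(1-\rho)D\le\rho/3$. There are constants $c,\pi,\nu>0$ with the following property. For every $n\ge2$, there is an ordered instance with $K=59n+4$ devices, all with resources $(D,\pi,\nu)$, whose feasible coalitions are those of size at most four. For every $0\le\varepsilon\le c/K$ and every $(c/K)$-perturbation of its utility, Algorithm 1 makes at least $2^{n-1}$ deviations, and hence at least $2^{n-1}/K$ sweeps.*

*The bound on deviations also holds if, after the first sweep, admissible deviations are selected by an arbitrary rule.*

*Proof:* See Appendix B.

The values $\rho=0.99995$ and $D=1000$ used in [4] satisfy the hypothesis.

### C. Convergence With a Gain Threshold

An upper bound follows from an exponential potential, a device also used for load balancing [20].

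**Theorem 3.** *Let $\varepsilon>0$. Suppose that utilities lie in $[0,\Lambda]$ and feasible coalitions have at most $s\ge2$ members. Then every sequence of $\varepsilon$-admissible deviations has length at most $Ks^{\Lambda/\varepsilon}$.*

*Proof:* Give a device with utility $u$ the level $\lfloor u/\varepsilon\rfloor$, and let $\Phi$ be the sum of $s^{\text{level}}$ over all devices. A mover at level $\ell$ adds at least $(s-1)s^\ell$ to $\Phi$. It leaves at most $s-1$ devices behind, and each loses at most $s^\ell-1$. The receiving devices lose nothing. Thus $\Phi$ increases by at least one, while $0<\Phi\le Ks^{\Lambda/\varepsilon}$. ∎

## IV. Discussion

For bounded utilities, Theorem 3 with $s=K$ gives polynomially many deviations for every constant $\varepsilon$. Theorem 1 gives hardness at $\varepsilon=K^{-\gamma}$ for every $\gamma>0$, where small $\gamma$ is reached by padding. For $s=4$, Theorem 3 gives $K2^{O(1/\varepsilon)}$ deviations, and Theorem 2 with $\varepsilon=c/K$ gives $2^{\Omega(1/\varepsilon)}$.

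Two changes of design avoid these lower bounds. If the devices left behind must also consent, total utility increases by more than $\varepsilon$ per deviation. At most $K\Lambda/\varepsilon$ deviations then occur, although the resulting stability notion is weaker. Alternatively, if clusters have bounded size $s$, the server can repeatedly select a best remaining coalition, preferring larger ones in ties. This classical rule [6], [7] gives individual stability in time $K^{O(s)}$. Thus Theorem 1 needs unbounded clusters, whereas Theorem 2 is a limitation of the dynamics.

Both constructions are worst-case instances and do not predict running times on a particular dataset. We leave open whether PLS-hardness holds when all devices have identical resources.

## V. Conclusion

Individually stable clustering under the similarity and participation utility is PLS-complete, and the hardness persists under inverse polynomial perturbations and tolerances. Coalition formation can take exponentially many iterations even with identical resources and clusters of four. A general polynomial-time guarantee therefore requires a coarse tolerance, further structure, or a different stability notion, unless all of PLS is tractable.

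## Appendix

### A. Proof of Theorem 1

We first construct a game with integer scores and then realize it through (4).

#### 1) Hubs and slots

There is a *hub* $h=(t,i)$ for each *type* $t\in\{1,\dots,n\}$ and each *source* $i\in\{0,\dots,n\}\setminus\{t\}$. Hubs are joined by *small devices*. Each hub has a rooted tree of *slots*, and each slot has a set of candidate devices. Some pairs of devices *conflict*. A device described as *private* is a candidate of one hub only.

The tree of $h=(t,i)$ begins with a chain. The chain starts at a root slot with one private candidate and continues with the following slots, in order.

- **Inputs.** For $b=1,\dots,n$, there is a slot with two *literals* $\ell_{h,b,0}$ and $\ell_{h,b,1}$, which assert $y_b=0$ and $y_b=1$. If $i=0$, only $\ell_{h,b,0}$ exists.
- **Gates.** Take a circuit of fan-in at most two whose gates compute from $y$ the bits of $z=f(y)$ and the bit "$z$ is live and $z_t=1$". Each gate has a slot, in topological order. The slot has a private candidate for each assignment to the gate's inputs. This candidate asserts the resulting output and conflicts with the devices that assert different values for those inputs. For the final bit, we keep only the candidates asserting $1$.
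- **Clearances.** For each $t'<t$, there is a slot with a *token* $\theta_{h,t'}$ and a private *pass*. The pass conflicts with the gate devices of $h$ that assert $z_{t'}=0$.
- **Key.** There is a slot whose only candidate is the *key of type $t$*. This one device is shared by all hubs of type $t$.

After each listed slot we insert a *spacer* slot with one private candidate. The last spacer is the parent of the following *side slots*.

- For each hub $g$ of type greater than $t$, there is a slot with candidate $\theta_{g,t}$.
- For each hub $g$ with source $t$ and each $b$, there is a slot with candidates $\ell_{g,b,0}$ and $\ell_{g,b,1}$. The literal $\ell_{g,b,v}$ conflicts with the gate devices of $h$ that assert $z_b=v$.

Thus a hub communicates its output by taking away the literals that disagree with it.

A set $X$ of small devices is *legal* for $h$ if it consists of candidates of $h$, has at most one device per slot, has no conflict, and fills the parent of every filled nonroot slot. A legal set is *complete* if it contains the key. A complete set describes a correct computation, so its output $z$ is live and has $z_t=1$.

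#### 2) Scores

Let $m$ be the number of small devices. It is polynomial in the size of $f$ and is at least $\max\{n^2,n+1\}$. By adding unused gates, we may assume that $m$ exceeds any given constant.

The key of type $t$ has *value* $(n+1-t)m$, and every other small device has value $1$. Put $P=(n+1)m$, and define

$$\phi_h(X)=\sum_{a\in X}s_{h,a}+\sum_{\{a,b\}\subseteq X}J_{a,b}\tag{6}$$

with the following coefficients.

- $s_{h,a}$ is $1$ for the root device of $h$, is the value of $a$ minus $P$ for every other candidate of $h$, and is $-m^2P$ for noncandidates.
- $J_{a,b}$ is $P$ if $a,b$ are candidates of a parent slot and its child. It is $-m^2P$ if they conflict or are candidates of the same slot, and is $0$ otherwise.

The coefficient $J_{a,b}$ is consistent across hubs. Every pair with nonzero coefficient contains a private device, except for opposite literals, which share a slot wherever they occur. Also, every parent–child pair contains a root or spacer device, and these have no conflicts. All coefficients have absolute value at most $m^4$.

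If $X$ is legal, the terms $\pm P$ cancel and $\phi_h(X)$ is the total value of $X$. If $X$ is illegal, then $\phi_h(X)\le-1$. To see this, note that the candidates of $h$ have total value less than $P$. One term $-m^2P$ therefore outweighs all positive terms. If there is no such term, a missing parent leaves an uncancelled $-P$.

Incomplete legal sets have score less than $m$. Complete sets of type $t$ have score in

$$\big[(n+1-t)m,\ (n+2-t)m\big).\tag{7}$$

A *state* assigns disjoint sets $X_h$ to the hubs. A device in $X_h$ has score $\phi_h(X_h)$. An unassigned device is *free* and has score $0$. The state is *settled* if no hub has negative score, and there are no $h$ and $a\notin X_h$ for which $\phi_h(X_h\cup\{a\})$ exceeds both $\phi_h(X_h)$ and the score of $a$.

#### 3) Decoding a settled state

**Lemma 1.** *Every settled state yields a solution of ITER in polynomial time.*

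*Proof:* Every $X_h$ is legal. Since all values are positive, we have the following property.

> $(\ast)$ If $a\notin X_h$ and $X_h\cup\{a\}$ is legal for $h$, then $a$ belongs to another hub whose score is greater than that of $h$.

In particular, no private or free device can be legally added to a hub. Every complete hub therefore contains its last spacer.

Set $x_t=1$ if the key of type $t$ is assigned, and $x_t=0$ otherwise. When $x_t=1$, let $h_t$ be the hub holding that key, and let $z^t$ be its output.

Suppose that $t<i$ and $x_t=x_i=1$. We claim that $z^i_t=1$. Otherwise $h_i$ cannot hold the pass for $t$, so it holds $\theta_{h_i,t}$. This token can be legally added to $h_t$, whose score is higher by (7). That contradicts $(\ast)$.

Let $i$ be the largest index with $x_i=1$, and put $y=z^i$. If there is no such index, put $i=0$ and $y=0^n$. Then $y$ is live. The claim and $z^i_i=1$ give $y\ge x$. We show that $y$ is a solution.

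Suppose instead that $z=f(y)$ is live. Since $z>y\ge x$, the first position $t$ at which $z$ and $x$ differ has $z_t=1$ and $x_t=0$. In particular $t\ne i$, and the hub $g=(t,i)$ is incomplete.

Every literal held by $g$ agrees with $y$. For $i=0$, this holds by construction. For $i\ge1$, suppose that $g$ holds $\ell_{g,b,1-y_b}$. The corresponding side slot of $h_i$ is empty, because its other candidate conflicts with the output of $h_i$. The literal can thus be legally added to $h_i$, which has a higher score than $g$. This contradicts $(\ast)$. It follows that every gate device held by $g$ agrees with the computation on $y$.

Now consider the first empty slot in the chain of $g$. In each case, a private or free device can be legally added.

- A root, spacer or gate slot accepts the appropriate private device. For the final gate, this device exists because $z$ is live and $z_t=1$.
- Input slot $b$ accepts $\ell_{g,b,y_b}$. This literal is free: the only other hub that could hold it is $h_i$, when $i\ge1$, and it conflicts there.
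- Clearance slot $t'$ accepts the pass if $z_{t'}=1$. Otherwise $x_{t'}=z_{t'}=0$, so no hub of type $t'$ is complete and the token is free.
- The key slot accepts the key, which is free because $x_t=0$.

Each case contradicts $(\ast)$. ∎

#### 4) Realization in the CFL model

Introduce one *large device* for each hub. Put

$$H=m^{10},\qquad \eta=m^{-6},\qquad \kappa=\frac3{2H},\qquad \rho=\frac H{H+2}.$$

Small devices have $D_k=2$, and large devices have $D_k=2H$. For both classes, set $\pi_k=1/D_k$ and $\nu_k=\kappa/(D_k-1)$. Every singleton then has utility $U_0=\rho(1+2/H)=1$, and

$$D_kq_k(\beta)=1-(D_k-1)\big(e^{\kappa/((D_k-1)\beta)}-1\big).$$

Consider a coalition of $N$ devices, where $2\le N\le2m$. The inequalities $e^v-1\ge v$ and $\sum_k1/\beta_k\ge N^2$ bound (3) from above. Equal shares are feasible, and $e^v-1\le v+v^2$ on $[0,1]$ bounds their value from below. Hence

$$N-\kappa N^2-\kappa^2N^3\le A(\mathcal V)\le N-\kappa N^2.\tag{8}$$

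Distinct large devices have cosine $0$. For distinct small devices $a,b$ and a large device $h$, set

$$C_{a,b}=\eta J_{a,b},\qquad C_{h,a}=\frac1H\Big(\eta s_{h,a}+\frac52+\frac32\mathbf 1[a\text{ is the root of }h]\Big).$$

Each off-diagonal entry has absolute value at most $m^{-2}$, and each absolute off-diagonal row sum is at most $2/m$. Thus $C$ is positive semidefinite.

Let $X$ be a set of $j\ge1$ small devices. Let $r=1$ if $X$ contains the root of $h$, and $r=0$ otherwise. Since $|\eta\phi_h(X)|\le1$, equations (1) and (8) give

$$\begin{aligned}\bar C(\{h\}\cup X)&=\frac{H^2+2\eta\phi_h(X)+6j+3r}{(H+j)^2}\\&=1-\frac{2j}H+\frac{3j^2+6j+3r+2\eta\phi_h(X)}{H^2}+O\Big(\frac{m^3}{H^3}\Big),\\[2pt]\frac{1-\rho}{\rho}A(\{h\}\cup X)&=\frac{2(j+1)}H-\frac{3(j+1)^2}{H^2}+O\Big(\frac{m^3}{H^3}\Big).\end{aligned}$$

The terms depending on $j$ cancel in the sum. With $\omega=2\rho\eta/H^2\ge m^{-26}$, we obtain

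$$\frac{U(\{h\}\cup X)-U_0}{\omega}=\phi_h(X)-\frac{3(1-r)}{2\eta}+O(1/m).\tag{9}$$

The implied constant is absolute, so we may assume that the error is at most $1/10$. A nonempty legal set has $r=1$. The left side of (9) is therefore within $1/10$ of $\phi_h(X)$ for legal $X$, and at most $-9/10$ for illegal $X$.

Every other nonsingleton coalition has either no large device or at least two. No member then holds more than half of its samples, so $\bar C\le\frac12+m^{-2}$. By (8), its utility is below $2/3$.

Finally, add devices with resources $(2,\frac12,1)$ and gradients orthogonal to all others until $K^{-\gamma}\le m^{-26}/10$. By (2), these devices are feasible only as singletons. The instance has polynomial size and utilities in $[0,2]$.

Let a partition be weakly $\varepsilon$-stable for an $\varepsilon$-perturbation, where $\varepsilon=K^{-\gamma}\le\omega/10$. Each nonsingleton coalition consists of one large device and a legal set, since otherwise a member gains more than $\varepsilon$ by leaving alone. The partition thus defines a state with nonnegative scores.

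If this state were not settled, some small device could join a hub and raise both its own score and the hub's score by at least one. The enlarged set would have positive score and so be legal. By (9), the mover and the receiving devices would each gain at least $0.8\omega-2\varepsilon>\varepsilon$ under $\hat U$. This is a contradiction, and Lemma 1 completes the proof. ∎

### B. Proof of Theorem 2

We first describe a system of moving agents and then realize its moves as admissible deviations. Symbols from Appendix A are reused.

#### 1) Agents and ports

The *agents* form a line. It starts with a root agent and continues with stages $1,\dots,n$. Each stage has agents $y_0,\dots,y_{20}$, except that stage $n$ has no $y_{20}$. The predecessor of an agent is its *leader*, and the successor is its *follower*.

Agents occupy *ports*. Each agent uses some ranked *own ports* and some *call ports*.

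- The root has one own port, which is the call port of $y_0$ in stage 1.
- Each stage has sites $Q_0,\dots,Q_{19}$. The ports of site $Q_i$ are the own ports of $y_i$ and the call ports of $y_{i+1}$. A site is a single new port, except as specified in the last item.
- Each stage $j<n$ has a further port $L$. The own ports of its $y_{20}$, in increasing rank, are $L,Q_6,Q_{12}$. The call ports of $y_0$ in stage $j+1$ are $L$ and $Q_{12}$.
- In stage $j<n$, write $Z_1=Q_1$, $Z_2=Q_9$, $Z_3=Q_{15}$ and $Z_4=Q_4$. Site $Q_{18}$ of stage $j+1$ consists of $Z_3,Z_1$, and its site $Q_{19}$ consists of $Z_4,Z_2$, each in increasing rank.

There are $m=21n$ agents and $19n+2$ ports. An agent uses at most five ports, and a port has at most four users. If consecutive agents use the same port, it is an own port of the first and a call port of the second.

Two kinds of move are allowed.

- **Follow.** An agent enters one of its call ports in which its leader is alone.
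- **Advance.** An agent that is not with its leader moves from a call port to an own port, or from an own port to one of higher rank. The destination must be empty or hold only its follower.

In the *initial state*, the root is in its port and every $y_{20}$ is in $L$. In each stage, $y_i$ and $y_{i+1}$ share $Q_i$ for every even $i\le18$. If $Q_{18}$ has two ports, they occupy $Z_1$ of the preceding stage.

#### 2) Every execution is long

**Lemma 2.** *Every sequence of moves from the initial state to a state with no available move has length at least $2^{n-1}$.*

*Proof:* A *wave* in a stage consists of one move by each of $y_0,\dots,y_{19}$, in this order. In a *rising* wave, even agents follow and odd agents advance. In a *falling* wave, even agents advance and odd agents follow.

A wave *closes* $Q_i$ when $y_i$ enters it, and *opens* $Q_i$ when $y_{i+1}$ leaves it. From closing until the next opening, no other agent can enter that port. Table I names the relevant steps in their order within a wave.

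**TABLE I: Steps of the waves in one stage**

| Step | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Rising, $\mathsf R$ | close $Z_1$ | open $Z_4$ | open $Q_6$ | close $Z_2$ | open $Q_{12}$ | close $Z_3$ | $y_{19}$ enters $Q_{19}$ |
| Falling, $\mathsf F$ | open $Z_1$ | close $Z_4$ | close $Q_6$ | open $Z_2$ | close $Q_{12}$ | open $Z_3$ | $y_{19}$ leaves $Q_{19}$ |

Fix $j<n$, and use primes for the agents of stage $j+1$. Let $v_1,v_2,v_3,v_4$ be the moves of $y_{20}$ into $L,Q_6,Q_{12},Q_{19}$, respectively. Move $v_i$ *launches* a wave $W_i$ in stage $j+1$, by allowing $y'_0$ to follow when $i$ is odd and to advance when $i$ is even.

Let $E_i$ be the move by which stage $j+1$ vacates $Z_i$. This is the last move of $W_i$, unless $i$ is even and $y'_{20}$ exists. In that case it is the subsequent move of $y'_{20}$ into its port $L$.

Call a history *regular* if it has the following properties.

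- In every stage, the moves of $y_0,\dots,y_{19}$ form alternating rising and falling waves, each starting after its launch. Stage 1 has a single rising wave, launched initially by the root.
- For every $j<n$, agent $y_{20}$ makes only the moves $v_i$, and $W_i$ takes $y'_{19}$ from $Z_i$ to $Z_{i+1}$, with indices modulo four.
- For every $j<n$, the following events occur in cyclic order:

$$\mathsf F_7,\ v_1,\ E_1,\ \mathsf R_1,\ \mathsf R_3,\ v_2,\ E_2,\ \mathsf R_4,\ \mathsf R_5,\ v_3,\ E_3,\ \mathsf R_6,\ \mathsf R_7,\ v_4,\ E_4,\ \mathsf F_2.\tag{10}$$

The initial state lies just after $v_1$ for every $j$. We show that every available move extends a regular history to a regular history.

*Moves of $y_{20}$.* From $v_4$ until $\mathsf F_7$, this agent is with its leader and cannot move. From $\mathsf F_7$ until $\mathsf R_3$, both $Q_6$ and $Q_{12}$ are closed. From $\mathsf R_3$ until $\mathsf R_5$, only $Q_6$ is open among these two. Its leader is in $Q_{19}$ only from $\mathsf R_7$ until $\mathsf F_7$. Hence its only moves are $v_1,\dots,v_4$, and they become available exactly at $\mathsf F_7,\mathsf R_3,\mathsf R_5,\mathsf R_7$. By (10), no wave is launched before the preceding one has ended.

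*Closing steps.* Agent $y'_{19}$ is in $Z_i$ by the time of $E_{i-1}$, and is in $Z_1$ initially. Stage $j+1$ then occupies $Z_i$ until $E_i$. Thus the step closing $Z_i$ must wait for $E_i$, as (10) requires. Ports $Q_6$ and $Q_{12}$ are empty when they are due to close, since $y_{20}$ and $y'_0$ have left them before $E_4$.

*Sites with two ports.* During $W_1,W_2,W_3$, Table I and (10) show that $Z_2,Z_3,Z_4$, respectively, is open and that the other port of the same site is closed. During $W_4$, port $Z_3$ is closed, so $y'_{18}$ can only enter $Z_1$, possibly after waiting for $\mathsf F_1$. Each wave therefore has the stated destination.

No advance within such a site is possible. Agent $y'_{18}$ occupies $Z_3$ only between $\mathsf R_3$ and $\mathsf R_6$, while $Z_1$ is closed. Agent $y'_{19}$ occupies $Z_4$ only between $\mathsf R_5$ and $\mathsf F_2$, while $Z_2$ is closed.

*Other moves.* Apart from the next agent of a launched wave, each of $y_0,\dots,y_{19}$ is either with its leader, or in an own port while its leader is outside its call ports. It therefore has no move. The root never moves. The next agent of a wave has only its prescribed move, which is available except for the two kinds of waiting just identified. This proves that all histories are regular.

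Now suppose that no move is available. Every launched but unfinished wave is waiting either for an event $E_i$ of the next stage or for step $\mathsf F_1$ of the preceding stage.

Suppose that a wave in stage $j$ waits for $E_i$. Then $v_i$ has become available and so has been made. Wave $W_i$ is unfinished, since otherwise $E_i$ would have occurred or would be available. It is not waiting for $\mathsf F_1$: this would require $i=4$, and stage $j$ passes $\mathsf F_1$ before it waits at $\mathsf F_2$. Hence $W_i$ also waits for the next stage. Repeating this argument leads to a contradiction at stage $n$.

In particular, the rising wave of stage 1 finishes. Every finished rising wave of stage $j<n$ passes $\mathsf R_1$ and $\mathsf R_6$. By (10), it accounts for two finished rising waves, $W_1$ and $W_3$, of stage $j+1$. Stage $n$ therefore finishes at least $2^{n-1}$ waves. ∎

#### 3) Realization in the CFL model

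For $\xi\in(0,1)$, take $\pi=1-\xi^9$ and $\nu=2\ln(1/\xi)$. Then $q(1/s)=1-\xi^{9-2s}$, so exactly the coalitions of size at most four are feasible. Equal shares are optimal because $q$ is concave. A coalition of size $s$ thus has $A=Da_s$, where

$$a_1=1-\xi^9,\quad a_2=2-2\xi^5,\quad a_3=3-3\xi^3,\quad a_4=4-4\xi.$$

The function $(a_4-a_2)-\frac{45}{32}(a_3-a_2)$ is positive at $\xi=0$ and negative at $\xi=\frac12$. Fix a root in $(0,\frac12)$. There, $0<a_3-a_2\le1$ and $a_2-a_1\ge\frac{15}{16}$. Put

$$\kappa=\frac{18(1-\rho)D(a_3-a_2)}{7\rho}\in(0,1),\qquad \delta=\frac1{10^4m}.$$

Each agent is one device. Each port consists of two *twin* devices with equal gradients. This gives $K=59n+4$.

Number the agents $1,\dots,m$ along the line. If $p$ is the own port of agent $a$ with rank $r\in\{1,2,3\}$, set $t_{a,p}=6(m-a)+2r$. If $p$ is also a call port of $a+1$, set

$$t_{a+1,p}=\frac{7t_{a,p}+16-96m}{9}\in[-11m,-1].$$

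Define a symmetric matrix $\Gamma$ on agents and ports. It has unit diagonal, the entries

$$\Gamma_{a,p}=\frac18+\frac94\delta t_{a,p}\quad\text{if }a\text{ uses }p,\qquad \Gamma_{a,a+1}=\frac18+48m\delta,$$

and zeros elsewhere. Each row has at most seven nonzero off-diagonal entries, all in $(0,0.13]$. Hence $\Gamma$ is positive semidefinite, and it remains so when each port's row and column are duplicated for the twins. Take $C=(1-\kappa)\mathbf 1\mathbf 1^{\mathsf T}+\kappa\Gamma$.

Normalize $U$ by subtracting the utility of a twin pair and dividing by $\rho\kappa$. For $|\mathcal V|=s$, the result is

$$u(\mathcal V)=\frac1{s^2}\sum_{k,k'\in\mathcal V}\Gamma_{k,k'}-1+\alpha_s,$$

where $\alpha_1<-\frac13$, $\alpha_2=0$, $\alpha_3=\frac7{18}$ and $\alpha_4=\frac{35}{64}$. For the twins of $p$ together with one or two other devices, this gives

$$u(p;a)=\frac49\Big(\Gamma_{a,p}-\frac18\Big),\qquad u(p;a,b)=\frac{\Gamma_{a,p}+\Gamma_{b,p}}4+\frac{\Gamma_{a,b}}8-\frac5{64}.\tag{11}$$

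Call a coalition *proper* if it consists of the twins of a port together with no agent, one user of that port, or two consecutive users. By (11), the respective utilities are

$$0,\qquad u(p;a)=\delta t_{a,p},\qquad u(p;a,a+1)=\delta(t_{a,p}+1).\tag{12}$$

These are all at least $-0.0011$. Every other feasible coalition, except a union of two twin pairs, has $u<-0.01$. If it contains no twin pair, this follows from $u\le(1+0.13(s-1))/s-1+\alpha_s$. If it contains exactly one, one of the entries of $\Gamma$ in the relevant formula of (11) is zero, and the others are at most $0.13$.

Suppose that all current coalitions are proper. One deviation cannot create a union of two twin pairs, so a profitable deviation must create a proper coalition. Hence only agents move, and all coalitions remain proper.

By (12), a port accepts every entry that creates a proper coalition, except the entry of an agent into an empty call port. In units of $\delta$, agent $a$ receives:

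- at most $-1$ when alone in a call port;
- $6(m-a)+2r$ in its own port of rank $r$, and one more if its follower is present;
- at least $6(m-a)+9$ when with its leader.

The admissible deviations are therefore exactly the follow and advance moves. Every comparison used here has a margin of at least $\delta$. With $c=\rho\kappa/(4\cdot10^4)$, both the perturbation and the threshold are at most $\delta/4$ after normalization, so none of these conclusions changes.

#### 4) The first sweep

Order the port devices first, with twins adjacent. Then list stages $n,n-1,\dots,1$, each in the order $y_0,y_1,\dots$, and put the root last.

Starting from singletons, the first twin of each port joins the second, since every other option is an improper coalition with $u<-0.01$. The second twin stays.

Each agent then selects its best admissible proper coalition. For even $i\le18$, the leader of $y_i$ is either unplaced or outside the call ports of $y_i$. Thus $y_i$ enters the empty site $Q_i$, choosing $Z_1$ if that site has two ports, and $y_{i+1}$ follows it. Agent $y_{20}$ finds $Q_6$ and $Q_{12}$ full and enters $L$. Finally, the root enters its port. These choices also have margins of at least $\delta$.

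The first sweep therefore produces the initial state, and Lemma 2 completes the proof. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. A. y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] F. Sattler, K.-R. Müller, and W. Samek, "Clustered federated learning: Model-agnostic distributed multitask optimization under privacy constraints," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 32, no. 8, 2021.

[3] A. Ghosh, J. Chung, D. Yin, and K. Ramchandran, "An efficient framework for clustered federated learning," in *Proc. NeurIPS*, 2020.

[4] B. Xu, W. Xia, H. Zhao, Y. Zhu, X. Sun, and T. Q. S. Quek, "Clustered federated learning in Internet of Things: Convergence analysis and resource optimization," *IEEE Internet Things J.*, 2024.

[5] A. Bogomolnaia and M. O. Jackson, "The stability of hedonic coalition structures," *Games Econ. Behav.*, vol. 38, no. 2, 2002.

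[6] J. Farrell and S. Scotchmer, "Partnerships," *Quart. J. Econ.*, vol. 103, no. 2, 1988.

[7] B. Caskurlu and F. E. Kizilkaya, "On hedonic games with common ranking property," in *Proc. CIAC*, 2019.

[8] K. Donahue and J. Kleinberg, "Model-sharing games: Analyzing federated learning under voluntary participation," in *Proc. AAAI*, 2021.

[9] C. Hasan, "Stable and budget-feasible coalition formation for clustered federated learning: A hedonic potential-game approach," arXiv:2607.26788, 2026.

[10] F. Brandt, M. Bullinger, and A. Wilczynski, "Reaching individually stable coalition structures," *ACM Trans. Econ. Comput.*, vol. 11, 2023.

[11] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, vol. 37, no. 1, 1988.

[12] M. Gairing and R. Savani, "Computing stable outcomes in symmetric additively separable hedonic games," *Math. Oper. Res.*, vol. 44, no. 3, 2019.

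[13] M. Etscheid and H. Röglin, "Smoothed analysis of local search for the maximum-cut problem," *ACM Trans. Algorithms*, vol. 13, no. 2, 2017.

[14] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut," arXiv:2310.19594, 2024.

[15] T. Harks, M. Hoefer, M. Klimm, and A. Skopalik, "Computing pure Nash and strong equilibria in bottleneck congestion games," *Math. Program.*, vol. 141, 2013.

[16] M. Hoefer, D. Vaz, and L. Wagner, "Dynamics in matching and coalition formation games with structural constraints," *Artif. Intell.*, vol. 262, 2018.

[17] B. Monien and T. Tscheuschner, "On the power of nodes of degree four in the local max-cut problem," in *Proc. CIAC*, 2010.

[18] T. Morioka, "Classification of search problems and their definability in bounded arithmetic," Master's thesis, University of Toronto, 2001.

[19] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," *J. ACM*, vol. 70, no. 1, 2022.

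[20] E. Even-Dar, A. Kesselman, and Y. Mansour, "Convergence time to Nash equilibrium in load balancing," *ACM Trans. Algorithms*, vol. 3, no. 3, 2007.
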